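# On Smooth Observers for [KKL+PEB] Cascades: An Order Bound and a Polynomial Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simplest cascade covered by the [KKL+PEB] observer of Yi, Ortega and Zhang. A stable linear system of order $n$ drives an integrator through an analytic function $g$, and the integrator is measured through a scalar regressor. We consider all finite-dimensional observers with smooth, forward complete dynamics and a Borel read-out. We prove that one of them converges for all persistently exciting regressors, with no bound on their derivative, if and only if $g$ is a polynomial. The same holds for regressors with bounded derivatives that are exciting on every window, but at no prescribed level. In both cases the order is at least the dimension $N$ of a function space generated by $g$, which can be $2^n$, and order $n+O(N^2)$ suffices. If resets are allowed, $n+5$ states suffice for every smooth $g$.

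## I. Introduction and Problem Formulation

In this paper we ask how far the excitation hypothesis of the [KKL+PEB] observer in [1] can be weakened. That design joins the Kazantzis-Kravaris-Luenberger (KKL) observer [2] to the parameter estimation-based observer (PEBO) [3]. We consider the system

$$
\dot y=-y+b\,z,\qquad \dot w=Aw+Bv,\qquad \dot z=a\,g(w),\tag{1}
$$

where $y\in\mathbb R$ is measured, $w\in\mathbb R^n$ is the KKL state and $z\in\mathbb R$ is the PEBO state. The input is $u=\mathrm{col}(v,a,b)$, with $a,b$ scalar, and $x:=\mathrm{col}(y,w,z)$. An observer is a system

$$
\dot\chi=F(y,\chi,u),\qquad \hat x=H(y,\chi,u),\qquad \chi\in\mathbb R^{n_\chi},\tag{2}
$$

whose initial state is chosen by the designer, possibly as a function of $y(0)$. It *converges* on a class of inputs if $\hat x(t)-x(t)\to0$ for every $x(0)$ and every input of the class. We use two assumptions.

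**A1** $A$ is Hurwitz and $g:\mathbb R^n\to\mathbb R$ is real analytic.

**A2** $F$ is smooth and $H$ is Borel measurable. Moreover, (2) is forward complete: no solution escapes in finite time, for any initial state and any locally bounded measurable $(y,u)$.

Let $\mathcal U$ be the class of smooth bounded inputs for which the trajectories of (1) are bounded and $b$ does not vanish identically on any half-line. We single out two subclasses.

- $\mathcal U_{PE}$: the regressor $b$ is persistently exciting (PE), that is, $\int_t^{t+T}b^2\ge\delta$ for some $T,\delta>0$ and all $t\ge 0$.
- $\mathcal U_{IE}$: all derivatives of $u$ are bounded, $b\ge0$, and $b$ is interval exciting on every window of length two, that is, $\int_t^{t+2}b^2>0$ for all $t\ge0$.

Proposition 7 of [1] proposes an observer of order $n+4$ for (1) under PE. Its proof discards the decaying transient of $w$, and the discussion after it suggests that better estimators can dispense with PE. Three lines of work bear on this suggestion.

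- For state-affine systems, observability on one interval suffices for a finite-dimensional observer [4]. This extends to systems that can be lifted to state-affine form and to polynomial outputs [5], [6]. Both papers single out transcendental nonlinearities as the difficult case.
- For distinguishable nonlinear systems, KKL and PEBO transformations exist under mild conditions [7], [8]. They are built for a given input and depend on its past, so they do not provide one system (2) for a class of inputs.
- Finite-dimensional realizations have been ruled out for certain optimal filters [9], [10]. There a prescribed input-output map must be reproduced exactly. An observer only has to be right in the limit, and it can use new measurements to correct earlier errors.

Our contributions, under **A1**, are the following.

**(C1)** Every observer that satisfies **A2** and converges on $\mathcal U_{PE}$, or on $\mathcal U_{IE}$, has order at least the number $N$ defined in (3) below.

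**(C2)** Such an observer exists if and only if $g$ is a polynomial. Order $n+\frac12(N+6)^2$ then suffices. For $n=1$, $B\neq0$ and $\deg g=d$, the least order is between $d+1$ and $5d+8$.

**(C3)** The obstruction disappears if the observer may reset its state, or if $b\ge 0$ and any positive excitation levels are prescribed in advance.

Section II collects some tools, and Section III proves the lower bound. Section IV gives the observers behind (C2) and (C3). Examples follow in Section V and open questions in Section VI.

## II. Preliminaries

Throughout, $\eta:=w(0)$ and $\xi$ solves $\dot\xi=A\xi+Bv$, $\xi(0)=0$, so that $w=\xi+e^{At}\eta$. We fix $\lambda>0$ with $|e^{At}|=O(e^{-\lambda t})$.

### A. The space generated by the coupling

Let $\mathcal R$ be the reachable subspace of $(A,B)$, which may be $\{0\}$. Define

$$
V:=\mathrm{span}\{\eta\mapsto g(e^{At}\eta+\varsigma)\;:\;t\in\mathbb R,\ \varsigma\in\mathcal R\},\qquad N:=\dim V.\tag{3}
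$$

**Lemma 1.** Under **A1**, $N$ is finite if and only if $g$ is a polynomial.

*Proof.* If $g$ is a polynomial, then $V$ consists of polynomials of degree at most $\deg g$.

Conversely, let $N<\infty$. The space $V$ contains $g$ and is invariant under the substitutions $\eta\mapsto e^{At}\eta$. It is therefore invariant under their generator $\mathcal L:=(A\eta)^\top\nabla$, and $P(\mathcal L)g=0$ for some nonzero polynomial $P$.

The operator $\mathcal L$ preserves the homogeneous polynomials of degree $j$. Its eigenvalues there are sums of $j$ eigenvalues of $A$, so their real parts are at most $-j\lambda$. For large $j$, $P(\mathcal L)$ is invertible on this space, and the Taylor term of $g$ of degree $j$ vanishes. Since $g$ is analytic, it is a polynomial. ∎

**Lemma 2.** Assume **A1** and let $q\le N$ be a positive integer. There are a trigonometric polynomial $v$ and, for each $k\ge1$, a smooth $\varphi_k:\mathbb R\to\mathbb R^q$ with compact support in $(2k-1,2k)$, with the following property. If

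$$
\gamma_k(\eta):=\int\varphi_k(t)\,g(\xi(t)+e^{At}\eta)\,dt
$$

and $e\in\mathbb R^q\setminus\{0\}$, then $e^\top\gamma_k$ does not vanish identically on any nonempty open set.

*Proof.* Since $q\le N$, there are $t_j\in\mathbb R$, $\varsigma_j\in\mathcal R$ and $\eta_i\in\mathbb R^n$, $1\le i,j\le q$, with $\det[g(e^{At_j}\eta_i+\varsigma_j)]\ne0$. By analyticity we may take the $t_j$ positive and distinct.

The linear map $v\mapsto(\xi(t_1),\dots,\xi(t_q))$ sends the continuous inputs on $[0,\max t_j]$ onto $\mathcal R^q$. It remains onto when restricted to the dense subspace of trigonometric polynomials of period $2\max t_j$. Choose such a $v$ with $\xi(t_j)=\varsigma_j$ for all $j$.

Now $\det[g(\xi(\sigma_j)+e^{A\sigma_j}\eta_i)]$ is a nonzero analytic function of $(\sigma_1,\dots,\sigma_q)$. Hence it is nonzero at some point of $(2k-1,2k)^q$. Let the entries of $\varphi_k$ approximate Dirac masses at these $\sigma_j$. Then the matrix $[\gamma_k(\eta_1)\ \cdots\ \gamma_k(\eta_q)]$ is nonsingular, so $e^\top\gamma_k$ is a nonzero analytic function. ∎

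### B. Three standard facts

**F1** Consider a smooth system that is forward complete for measurable inputs with values in a compact set. The states it reaches from a compact set in bounded time form a bounded set [11, Prop. 5.1].

**F2** Let $f(\sigma,\vartheta,X)$ be $C^1$ and $2\pi$-periodic in $\vartheta$. Suppose that, for $\sigma\in[0,1]$, the solutions of $dX/d\sigma=f(\sigma,\sigma/c,X)$ starting in a compact set remain in a compact set independent of $c$. As $c\to0$, they converge to the solutions of the equation averaged over $\vartheta$, uniformly in $\sigma$ and $X(0)$ [12, Ch. 2].

**F3** A non-meager Borel subset of a manifold is comeager in some nonempty open set [13, Sec. 8].

### C. Remarks

**R1** System (1) belongs to the class of [1, Prop. 7], with $\mathbf x_1=y$, $\mathbf x_2=w$, $\mathbf x_4=z$ and no $\mathbf x_3$. Every input in $\mathcal U_{PE}$ satisfies the hypotheses stated there.

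**R2** The data contain all the information that is needed. Indeed, $w-\xi\to0$, and $z=(\dot y+y)/b$ whenever $b\ne0$. What is in question is whether a system (2) can extract it.

## III. A Lower Bound on the Observer Order

### A. Main result

**Proposition 1.** Assume **A1**. If an observer satisfies **A2** and converges on $\mathcal U_{PE}$, or converges on $\mathcal U_{IE}$, then $n_\chi\ge N$.

The proof has two ingredients. First, if $n_\chi<N$, the observer state does not determine $z$ after any finite number of measurements. Second, the set of observer states that can occur eventually reaches its largest dimension. From then on, a weak measurement has the same effect as a small change in the past, so the observer cannot use it to correct its error.

Suppose that $n_\chi<N$, and apply Lemma 2 with $q=n_\chi+1$. This fixes $v$, $\varphi_k$ and $\gamma_k$. Write $s:=(y,\chi)\in\mathbb R^q$. We set $y(0)=0$, so $s(0)$ is fixed.

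### B. Test inputs

Let $\beta:\mathbb R\to[0,1]$ be smooth, positive on $(0,1)$ and zero elsewhere. For $c\in(0,1)$, put

$$
b_c(\sigma):=c\,\beta(\sigma)\ \text{ for }\mathcal U_{IE},\qquad b_c(\sigma):=\beta(\sigma)\sin(\sigma/c)\ \text{ for }\mathcal U_{PE}.
$$

The $k$-th period of a test input has two halves.

- *Reading*, on $[2k-2,2k-1]$: here $a=0$ and $b=b_{c_k}(t-2k+2)$, with $c_k\in(0,1)$.
- *Drift*, on $[2k-1,2k]$: here $b=0$ and $a=\alpha_k^\top\varphi_k(t)$, with $\alpha_k\in\mathbb R^q$.

If only finitely many $\alpha_k$ are nonzero, the input belongs to the class under consideration, whatever the $c_k$. For $\mathcal U_{PE}$ this holds because $\int_0^1b_c^2$ is positive, continuous in $c\in(0,1]$, and tends to $\frac12\int_0^1\beta^2$ as $c\to0$.

A *scenario* of length $k$ is a point

$$
p=(\eta,z(0),c_1,\alpha_1,\dots,c_k,\alpha_k)\in\mathcal P_k:=\mathbb R^{n+1}\times\big((0,1)\times\mathbb R^q\big)^k .
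$$

Let $s_k(p)$ and $z_k(p)$ be the values of $s$ and $z$ at time $2k$. They are smooth in $p$ and satisfy

$$
s_k=D_k\big(R_k(s_{k-1},z_{k-1},c_k),\alpha_k\big),\qquad z_k=z_{k-1}+\alpha_k^\top\gamma_k(\eta),\tag{4}
$$

where $R_k$ and $D_k$ are the transition maps of the reading and the drift. The map $D_k$ does not involve $w$ or $z$, since $b=0$ during the drift. Its $y$-component does not depend on $\alpha_k$, so

$$
\operatorname{rank}\partial_\alpha D_k\le n_\chi<q.\tag{5}
$$

**Lemma 3.** The map $R_k(s,z,c)$ extends to $c=0$ so that $R_k$ and $\partial_{(s,z)}R_k$ are continuous. The map $R_k(\cdot,z,0)$ does not depend on $z$ and is a diffeomorphism onto an open set.

*Proof.* For $b_c=c\beta$, take the transition map with $b=0$.

For $b_c=\beta\sin(\sigma/c)$, let $(s,z)$ range over a compact set. During the reading $z$ is constant, and $y$ and $u$ are bounded uniformly in $c$. By **F1**, so is $\chi$, and hence so are the solutions of the variational equations. Apply **F2** to the system together with its variational equations. It follows that $R_k(\cdot,\cdot,c)$ converges in $C^1$, on compact sets, to the transition map of

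$$
\dot y=-y,\qquad \dot\chi=\frac1{2\pi}\int_0^{2\pi}F\big(y,\chi,\mathrm{col}(v,0,\beta\sin\vartheta)\big)\,d\vartheta .
$$

This smooth system does not involve $z$. ∎

### C. The observer state does not determine $z$

Call $p\in\mathcal P_k$ *blind* if the differential of $(z_k,\eta)$ maps $\ker ds_k(p)$ onto $\mathbb R^{n+1}$. Equivalently,

$$
\operatorname{rank}d(s_k,z_k,\eta)(p)=\operatorname{rank}ds_k(p)+n+1 .
$$

The constant rank theorem gives the following fact.

**F4** Let $p$ be blind, and let $\operatorname{rank}ds_k$ be constant near $p$. Then $p$ has arbitrarily small open neighborhoods $O$ of blind points such that $L:=s_k(O)$ is an embedded submanifold and $(s_k,z_k,\eta):O\to L\times\mathbb R\times\mathbb R^n$ is a submersion. In particular, this map is open.

**Lemma 4.** For every $k\ge0$, the blind scenarios are dense in $\mathcal P_k$.

*Proof.* Since $s_0$ is constant, every point of $\mathcal P_0$ is blind. Assume the claim for $k$. Fix a nonempty open set $O'\subset\mathcal P_k$ and a pair $(c,\alpha)$. It suffices to find $p'\in O'$ such that $(p',c,\alpha)$ is blind.

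The points near which $\operatorname{rank}ds_k$ is constant form a dense open set. Hence **F4** applies at some $p\in O'$, with $O\subset O'$. By (5), there is a vector $e\ne0$ in the kernel of $\partial_\alpha D_{k+1}$ at the point

$$
\big(R_{k+1}(s_k(p),z_k(p),c),\,\alpha\big).
$$

By **F4**, the points of $O$ with the same $(s_k,z_k)$ as $p$ have $\eta$-components that fill an open set. The same vector $e$ serves for all of these points. By Lemma 2, one of them, say $p'$ with component $\eta'$, satisfies $e^\top\gamma_{k+1}(\eta')\neq0$.

Let $\delta\eta\in\mathbb R^n$ be arbitrary. Since $p'$ is blind, it has a tangent vector with this $\eta$-component and with $\delta s_k=0$, $\delta z_k=0$. Extend this vector by $\delta c=0$ and $\delta\alpha=\mu e$, with $\mu\in\mathbb R$. Then (4) gives

$$
\delta s_{k+1}=0,\qquad \delta z_{k+1}=\alpha^\top d\gamma_{k+1}(\eta')\,\delta\eta+\mu\,e^\top\gamma_{k+1}(\eta').
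$$

As $\mu$ varies, $\delta z_{k+1}$ takes every real value. Thus $(p',c,\alpha)$ is blind. ∎

### D. Weak readings can be hidden

Define

$$
r:=\max\{\operatorname{rank}ds_k(p):k\ge0,\ p\in\mathcal P_k\}\le q,
$$

and let the maximum be attained for $k=K$. The points of $\mathcal P_K$ with rank $r$ form a nonempty open set, which contains a blind point by Lemma 4. Let $O$ and $L$ be given by **F4** at that point, so that $\dim L=r$.

From now on, $\alpha_k=0$ for $k>K$. For $p\in O$ we then have $z(t)=z_K(p)$ for all $t\ge2K$. Once $c_{K+1},\dots,c_k$ have been chosen, write $S_k(p)$ for the value of $s$ at time $2k$.

We compare $S_k$ with the evolution for $c=0$, which is given by

$$
\Phi_K:=\mathrm{id},\qquad \Phi_{k+1}(s):=D_{k+1}\big(R_{k+1}(\Phi_k(s),0,0),0\big).
$$

By Lemma 3, each $\Phi_k$ is a $C^1$ diffeomorphism onto an open set.

A *stage $k$* consists of numbers $c_{K+1},\dots,c_k\in(0,1)$, a nonempty open set $O_k\subset O$, and a $C^1$ submersion $\ell_k:O_k\to L$ such that

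$$
S_k=\Phi_k\circ\ell_k\quad\text{on }O_k.\tag{6}
$$

Replacing $O_k$ by a nonempty open subset gives another stage $k$.

**Lemma 5.** Every stage $k$ extends to a stage $k+1$ with $O_{k+1}\subset O_k$ and $\ell_{k+1}(O_{k+1})\subset\ell_k(O_k)$.

*Proof.* For $p\in O_k$ and $c\in[0,1)$, put

$$
G(p,c):=D_{k+1}\big(R_{k+1}(S_k(p),z_K(p),c),0\big).
$$

By Lemma 3, $G$ and $\partial_pG$ are continuous, and $G(\cdot,0)=\Phi_{k+1}\circ\ell_k$ has rank $r$. For $c>0$, $G$ is a restriction of $s_{k+1}$. The definition of $r$ therefore gives

$$
\operatorname{rank}\partial_{(p,c)}G\le r\qquad\text{for }c>0.\tag{7}
$$

Fix $p^\circ\in O_k$. Split the coordinates as $p=(p_1,p_2)$ with $p_1\in\mathbb R^r$, and choose a projection $\pi$ onto $r$ coordinates, so that $\partial_{p_1}\pi G(p^\circ,0)$ is nonsingular.

Apply the implicit function theorem with the continuous parameter $c$. It gives an open neighborhood $\mathcal N$ of $(\pi G(p^\circ,0),p_2^\circ)$, a number $\bar c\in(0,1)$, and a continuous map $Q:\mathcal N\times[0,\bar c)\to\mathbb R^r$ such that

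$$
(Q(\omega,p_2,c),p_2)\in O_k,\qquad \pi G(Q(\omega,p_2,c),p_2,c)=\omega .
$$

The matrix $\partial_{p_1}\pi G$ is nonsingular at all these points, and $Q$ is $C^1$ for $c>0$.

By (7), at these points with $c>0$, every row of $\partial_{(p,c)}G$ is a combination of the $r$ rows selected by $\pi$. Along the curve $c\mapsto(Q(\omega,p_2,c),p_2,c)$ the value of $\pi G$ is constant. Hence $G$ itself is constant along it for $c>0$ and, by continuity, up to $c=0$. Thus

$$
G(Q(\omega,p_2,c),p_2,c)=G(Q(\omega,p_2,0),p_2,0)\in\Phi_{k+1}(\ell_k(O_k)).
$$

Pick any $c_{k+1}\in(0,\bar c)$. Let $O_{k+1}$ be the image of $\mathcal N$ under the local diffeomorphism $(\omega,p_2)\mapsto(Q(\omega,p_2,c_{k+1}),p_2)$, and set $\ell_{k+1}:=\Phi_{k+1}^{-1}\circ G(\cdot,c_{k+1})$. This map takes values in $\ell_k(O_k)\subset L$ and has rank $r$, so it is a submersion into $L$. ∎

### E. Proof of Proposition 1

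By **F4**, the set $(s_K,z_K)(O)$ contains a product $L'\times(\bar z-2\epsilon,\bar z+2\epsilon)$, where $L'\subset L$ is nonempty and open and $\epsilon>0$. Let $H_z$ be the component of $H$ that estimates $z$. For $k>K$, define the Borel functions

$$
h_k(\ell):=H_z\big(\Phi_k(\ell),\mathrm{col}(v(2k),0,0)\big),\qquad \ell\in L .
$$

By (6), in a stage $k$ the estimate of $z$ at time $2k$ equals $h_k(\ell_k(p))$.

Each $\ell\in L'$ satisfies $h_k(\ell)\le\bar z$ for infinitely many $k$, or $h_k(\ell)\ge\bar z$ for infinitely many $k$. At least one of these two Borel sets is non-meager. The cases are symmetric, so assume it is the first. By **F3**, it is comeager in a nonempty open set $W\subset L'$.

Put $E_k:=\{\ell:h_k(\ell)\le\bar z\}$, and start from the stage

$$
O_K:=\{p\in O:s_K(p)\in W,\ z_K(p)>\bar z+\epsilon\},\qquad \ell_K:=s_K .
$$

We perform rounds $j=1,2,\dots$. Each round starts from a stage $k$ with $\ell_k(O_k)\subset W$ and has three steps.

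1. The set $\ell_k(O_k)$ is open, and $\bigcup_{i>k}E_i$ is comeager in it. By **F3**, there are $k_j>k$ and a nonempty open set $U\subset\ell_k(O_k)$ in which $E_{k_j}$ is comeager.
2. Replace $O_k$ by $\ell_k^{-1}(U)$, and apply Lemma 5 until stage $k_j$ is reached. The map $\ell_{k_j}$ is continuous and open, with values in $U$. Hence $\ell_{k_j}^{-1}(E_{k_j})$ contains an intersection $\bigcap_{m\ge1}\mathcal G_{j,m}$ of dense open subsets of $O_{k_j}$.
3. Replace $O_{k_j}$ by an open ball whose closure lies in $O_{k_j}$ and in every $\mathcal G_{i,m}$ with $i,m\le j$. This is possible because these finitely many open sets are dense in $O_{k_j}$.

The closed balls are nested, so they have a common point $p^\infty$, which lies in every $\mathcal G_{j,m}$. Together with $c_{K+1},c_{K+2},\dots$, it defines an initial state and an input of the class. Along the resulting trajectory,

$$
\hat z(2k_j)\le\bar z\ \text{ for all }j,\qquad z(t)=z_K(p^\infty)>\bar z+\epsilon\ \text{ for all }t\ge2K .
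$$

This contradicts convergence. ∎

### F. Remarks

**R3** The bound is local. The proof is unchanged if $y(0)=0$ and $(w(0),z(0))$ is known to lie in an arbitrary nonempty open set. For $\mathcal U_{PE}$, it uses only inputs with $|b|\le1$, $T=4$ and one fixed $\delta$.

**R4** Since $H$ need not be continuous, the bound covers algebraic read-outs that use inverses or pseudoinverses, like the Kreisselmeier algebraic observer of [6]. It also covers observers with smooth time-varying dynamics, once a clock is counted as a state.

**R5** Maximal rank arguments are classical in realization theory [14], and finite-dimensional function spaces like (3) are the classical criterion for immersion into state-affine form [15]. The rounds in Section III-E follow the Banach-Mazur game [13]. Lemma 5 is the step that makes these tools apply to a purely asymptotic requirement.

## IV. Observers That Show the Scope of the Bound

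### A. Polynomial couplings

The next design combines lifting by polynomials, as in [5], [6], with Kreisselmeier's regressor extension [16]. The lifted parameter need not be identifiable, so the proof treats the kernel of the extended regressor separately.

**Proposition 2.** Let $A$ be Hurwitz and let $g$ be a polynomial of degree $d$.

(i) There is an observer satisfying **A2**, with $H$ smooth and $n_\chi\le n+\frac12(N+6)^2$, that converges on $\mathcal U$.

(ii) If $n=1$, there is an observer satisfying **A2**, with $n_\chi\le5d+8$, that converges on $\mathcal U$.

*Proof.* (i) Let the entries of $m(\eta)$ be a basis of $\{\phi-\phi(0):\phi\in V\}$. There are at most $N$ of them. For $\xi\in\mathcal R$, write

$$
g(\xi+e^{A\tau}\eta)-g(\xi)=C(\xi,\tau)^\top m(\eta),
$$

and extend $C$ to all $\xi$ by projecting $\xi$ onto $\mathcal R$. Then $C$ is smooth, and $C(\xi,t)=O(e^{-\lambda t})$ for bounded $\xi$. Consider the observer

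$$
\begin{aligned}
&\dot\tau=1,\qquad \dot\xi=A\xi+Bv,\qquad \dot\zeta=a\,g(\xi),\qquad \dot{\bar\rho}=a\,C(\xi,\tau),\\
&\dot\psi_0=-\psi_0+b\zeta,\qquad \dot\psi=-\psi+b\rho,\qquad \rho:=\mathrm{col}(1,\bar\rho),\\
&\dot\Omega=e^{-\tau}\psi\psi^\top,\qquad \dot Y=e^{-\tau}\psi\,(y-\psi_0),\qquad \dot{\hat\Theta}=Y-\Omega\hat\Theta,\\
&\hat w=\xi,\qquad \hat z=\zeta+\rho^\top\hat\Theta .
\end{aligned}\tag{8}
$$

All states start at zero, except $\psi_0(0)=y(0)$. Each equation is affine in its own state and driven by the preceding ones, so (8) is forward complete. Since $\Omega$ is symmetric, the order is at most $n+\frac12(N^2+11N+14)$.

With $\Theta:=\mathrm{col}(z(0),m(\eta))$, we have the exact identities

$$
z=\zeta+\rho^\top\Theta,\qquad y=\psi_0+\psi^\top\Theta,\qquad Y=\Omega\Theta .
$$

Moreover, $\rho(t)$ converges exponentially to a limit $\rho_\infty$.

The matrix $\Omega(t)$ is positive semidefinite and nondecreasing. Its kernel therefore equals a fixed subspace $\mathcal K$ for all $t$ beyond some $t_1$. If $e\in\mathcal K$, then $\psi^\top e\equiv0$, and hence $b\,\rho^\top e\equiv0$. Since $b$ is nonzero at arbitrarily large times,

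$$
\rho_\infty^\top e=0\qquad\text{for all }e\in\mathcal K.\tag{9}
$$

The error $\tilde\Theta:=\hat\Theta-\Theta$ satisfies $\dot{\tilde\Theta}=-\Omega\tilde\Theta$. Its component in $\mathcal K$ is constant. Its component in $\mathcal K^\perp$ decays exponentially, because $\Omega(t)\succeq\Omega(t_1)\succ0$ on that subspace for $t\ge t_1$. By (9), $\hat z-z=\rho^\top\tilde\Theta\to0$.

(ii) Take $m(\eta)=\mathrm{col}(\eta,\dots,\eta^d)$. Instead of $(\Omega,Y,\hat\Theta)$, integrate the $3d+3$ coefficients of the polynomial

$$
J_t(\theta_1,\theta_2):=\int_0^te^{-\sigma}\big(y-\psi_0-\psi^\top\mathrm{col}(\theta_1,m(\theta_2))\big)^2d\sigma .
$$

The other states number $2d+5$, so the order is $5d+8$.

Among the real zeros of $J_t$ of least norm, let $(\hat\theta_1,\hat\theta_2)$ be the lexicographically first, or the origin if there are no zeros. This selection is a semialgebraic function of the coefficients, hence Borel. Put $\hat\Theta:=\mathrm{col}(\hat\theta_1,m(\hat\theta_2))$.

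The point $(z(0),\eta)$ is a zero of $J_t$, so $\hat\Theta$ is bounded. Also $0=J_t(\hat\theta_1,\hat\theta_2)=\tilde\Theta^\top\Omega(t)\tilde\Theta$, so $\tilde\Theta\in\mathcal K$ for $t\ge t_1$. By (9), $\hat z-z=(\rho-\rho_\infty)^\top\tilde\Theta\to0$. ∎

Lemma 1 and Propositions 1 and 2 together give the dichotomy.

**Corollary 1.** Assume **A1**, and consider any one of the classes $\mathcal U$, $\mathcal U_{PE}$, $\mathcal U_{IE}$. An observer that satisfies **A2** and converges on this class exists if and only if $g$ is a polynomial. In that case its least order $n_\chi^\star$ satisfies

$$
N\le n_\chi^\star\le n+\tfrac12(N+6)^2 .
$$

### B. Resets and prescribed excitation

Resets are an established device in parameter estimation; see, for example, [17]. The second design below is of immersion and invariance type [18].

**Proposition 3.** Let $A$ be Hurwitz and let $g$ be any smooth function.

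(i) An observer with resets, of order $n+5$, converges on $\mathcal U$.

(ii) Let $\mu_k>0$ be any given sequence. An observer of order $n+2$ that satisfies **A2** converges for all inputs in $\mathcal U$ with $b\ge0$ and $\int_k^{k+1}b\ge\mu_k$ for infinitely many $k$.

*Proof.* In both cases $\hat w=\xi$. The signal $\Delta:=a\,[g(w)-g(\xi)]$ is $O(e^{-\lambda t})$. Put $\tilde z:=z-\hat z$.

(i) Start from zero, and between resets let

$$
\dot{\hat z}=a\,g(\xi),\quad \dot\kappa=-\kappa+b,\quad \dot\Omega=\kappa b,\quad \dot\varrho=(2\kappa-b)y-\kappa b\hat z,\quad \dot\tau=1 .
$$

When $\tau\Omega=1$, add $(\varrho+\kappa y)/\Omega$ to $\hat z$, and set $\kappa,\Omega,\varrho,\tau$ to zero.

Let $t_j$ be the latest reset time, with $t_0=0$. Until the next reset,

$$
\Omega=\tfrac12\kappa^2+\int_{t_j}^t\kappa^2,\qquad \frac{d}{dt}(\varrho+\kappa y)=\dot\Omega\,\tilde z,\qquad \dot{\tilde z}=\Delta .
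$$

Since $b$ does not vanish on a half-line, the first identity shows that the next reset occurs. Since $\Omega\le\tau\sup b^2$, resets do not accumulate. Integration by parts gives the error just after the reset:

$$
|\tilde z(t_{j+1}^+)|=\frac{1}{\Omega(t_{j+1}^-)}\Big|\int_{t_j}^{t_{j+1}}\Omega\Delta\Big|\le\frac12\sup_{t\ge t_j}|\Delta|+\int_{t_j}^\infty|\Delta| .
$$

The inequality uses the formula for $\Omega$ and the bound $\int_{t_j}^{t_{j+1}}\kappa^2\le\Omega(t_{j+1}^-)$. The right side tends to zero, and $\Delta$ is integrable, so $\tilde z\to0$.

(ii) Choose a smooth $\Gamma>0$ with $\Gamma\ge1/\mu_k$ on $[k,k+1]$. Let $\dot\tau=1$, $\tau(0)=0$, and

$$
\hat z=\zeta+\Gamma(\tau)y,\qquad \dot\zeta=a\,g(\xi)-\Gamma'(\tau)y+\Gamma(\tau)(y-b\hat z).
$$

This system is forward complete, and $\dot{\tilde z}=-\Gamma b\,\tilde z+\Delta$. Since $\Gamma b\ge0$, $\int_0^\infty\Gamma b=\infty$ and $\Delta$ is integrable, $\tilde z\to0$. ∎

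### C. Remarks

**R6** The proof of [1, Prop. 7] uses that the filtered regressor inherits PE from $b$. This is true when $\dot b$ is bounded [19, Sec. 2.6], a condition that the statement omits. It is well known that filtering can destroy PE otherwise. Corollary 1 shows more: for an analytic, non-polynomial $g$, no other observer satisfying **A2** can make up for the omission. The case of $\mathcal U_{IE}$ shows that, when derivatives are bounded, PE still cannot be weakened to excitation on every window.

**R7** The obstruction comes from joining the two designs. The KKL part alone is observed by $\xi$. If $w(0)$ is known, only the PEBO part remains, and (8) with $\xi(0)=w(0)$ and $\rho=1$ converges on $\mathcal U$ for every smooth $g$, with $n+7$ states. The exponentially decaying KKL transient is therefore what rules out every finite order.

## V. Examples

In this section, "observer" means one that satisfies **A2** and converges on $\mathcal U_{PE}$. The same statements hold for $\mathcal U_{IE}$.

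### A. A third-order system with no observer

By Corollary 1, the system

$$
\dot y=-y+bz,\qquad \dot w=-w,\qquad \dot z=a\sin w
$$

has no observer of any finite order. With resets, six states suffice. The same is true with $\sin w$ replaced by $e^w$, or by $w+\varepsilon\sin w$ for any $\varepsilon\ne0$.

The case $e^w$ contrasts with [1, Prop. 6], where an exponential of the *PEBO* state leads to a linear regression. An unknown offset factors out of an exponential, whereas an unknown decaying transient does not.

### B. A family on which the bound is tight up to a constant

Let $n=1$, $B\ne0$ and $\deg g=d$. The translates of $g$ span all polynomials of degree at most $d$, so $N=d+1$. Propositions 1 and 2(ii) give

$$
d+1\le n_\chi^\star\le5d+8,
$$

although the plant has order three for every $d$.

### C. An exponential gap

Let $A=-I$, $B=I$ and $g(w)=w_1w_2\cdots w_n$. Then $V$ is the space of multi-affine polynomials, and $N=2^n$. Hence

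$$
2^n\le n_\chi^\star\le n+\tfrac12(2^n+6)^2 .
$$

The plant has order $n+2$, and an observer with resets needs at most $n+5$ states.

## VI. Concluding Remarks

For the cascade (1) with analytic coupling, we have determined when an observer with smooth, forward complete dynamics exists on $\mathcal U_{PE}$ or on $\mathcal U_{IE}$. Polynomial lifting succeeds in every case in which any such observer does. Beyond polynomials, one has to restrict the inputs further or leave this class of observers, for instance by allowing resets.

Several questions remain open.

- For $n>1$, the least order is determined only between $N$ and $n+O(N^2)$.
- The proof needs differentiability of $F$. We do not know whether a locally Lipschitz $F$ can do better. We also make no claim about observers that can escape in finite time for some bounded measurable signals.
- Our test regressors vanish during the drifts. It would be of interest to decide the case in which $b$ is positive at all times, with no prescribed lower bound.
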